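# Modewise Additive Factors with Shared Covariances Survive Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

Whitening erases a vector factor model. We ask what it does to the modewise additive factor model $X_t=F_tA^\top+BG_t^\top+E_t$ for matrix time series. We assume that in each mode the factors and the noise share one cross-sectional covariance matrix, which is unknown and arbitrary. The covariance of $X_t$ is then a separable covariance minus a Tucker term. Whitening both modes therefore leaves a block of deficient variance, which identifies both loading spaces when both ranks are positive and below half the dimensions.

Take dimensions of order $d$, ranks of order $r\le\sqrt d$, loading strength $\lambda\gtrsim1$, and $n\ge Cd$ observations of a sub-Gaussian linear process. Suitably started, alternating complement projections on the whitened data attain the minimax rate $(n\lambda)^{-1/2}+\lambda^{-1}\sqrt{d/(nr)}$. Without whitening, their error can remain of order $1/\lambda$ as $n\to\infty$. A polynomial-time start is available if $\lambda\ge1+\delta$ for a fixed $\delta>0$. For independent Gaussian data with $r=o(\sqrt d)$, a spectral start needs no such condition above an explicit sample size $n_*\asymp d^2/r^2$. When $r\to\infty$ and $r\le d^{1/4}$, a lower bound for polynomial tests of degree $o(r^2)$ matches $n_*$, including its constant.

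## 1 Introduction

Approximate factor models tell factors from noise by size: the factors are the directions in which the covariance has large eigenvalues (Chamberlain and Rothschild, 1983; Bai, 2003). This has two consequences. If the noise is not isotropic, principal components can have a bias that no sample size removes. If the data are whitened, their covariance keeps no trace of the factors.

For a matrix time series $X_t\in\mathbb R^{d_1\times d_2}$, Chen, Han, Li and Xu (2025) study the modewise additive factor model (MAFM)
$$X_t=F_tA^\top+BG_t^\top+E_t,\qquad A\in\mathbb R^{d_2\times r_1},\quad B\in\mathbb R^{d_1\times r_2}.\tag{1}$$
Their algorithm COMPAS estimates each loading space after projecting out the signal of the other mode, which it treats as interference. For comparable dimensions and squared loading singular values of order $\lambda$, their error bound is of order $1/\lambda+1/\sqrt{n\lambda}$. Yuan et al. (2023) obtain this rate for strong factors, and Tang, Yuan and Zhang (2025) analyze alternating projections for the same structure under isotropic noise. The term $1/\lambda$ does not decrease with $n$. The usual remedies need serially correlated factors (Lam and Yao, 2012) or a diagonal noise covariance (Zhang, Cai and Wu, 2022).

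In this paper we ask: **what is left of the MAFM after both modes are whitened, and what does COMPAS then estimate?** One might expect nothing to be left, because both modewise covariance matrices become multiples of the identity.

Up to rotations, whitening is unaffected by invertible changes of row and column coordinates. The natural setting is thus the homoskedastic MAFM observed in unknown coordinates:
$$F_t=\Sigma_1^{1/2}F_t^0,\qquad G_t=\Sigma_2^{1/2}G_t^0,\qquad E_t=\Sigma_1^{1/2}E_t^0\Sigma_2^{1/2}.\tag{2}$$
Here $\Sigma_1,\Sigma_2\succ0$ are unknown, and $F_t^0,G_t^0,E_t^0$ have uncorrelated standardized entries. If the rows are regions, (2) says that regional factors and regional noise have the same spatial covariance. With $\Omega_1=\Sigma_1+BB^\top$ and $\Omega_2=\Sigma_2+AA^\top$,
$$\begin{aligned}\operatorname{Cov}(\operatorname{vec}X_t)&=AA^\top\otimes\Sigma_1+\Sigma_2\otimes BB^\top+\Sigma_2\otimes\Sigma_1\\&=\Omega_2\otimes\Omega_1-AA^\top\otimes BB^\top.\end{aligned}\tag{3}$$
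Whitening flattens the first term of the second line and leaves the other. The block where the two loading spaces cross has the *smallest* variance after whitening, and COMPAS searches for exactly this block.

We show that the resulting estimator has no error floor and is minimax optimal, with no restriction on the condition numbers of $\Sigma_1$ and $\Sigma_2$. The information that removes the floor lies in the interfering signal: an estimator that sees only the complement-projected data cannot remove it, even with an oracle projection. The gain depends on (2). If the standardized covariances are off by a small $\zeta$, the optimal floor is of order $\zeta/\lambda$. We also study computation when no factor rises above the noise spectrum. There we locate a spectral threshold and prove a matching low-degree bound for slowly growing ranks.

Several ingredients have precedents. Zhao, Yu and Kwok (2012) obtain a separable covariance by combining a Tucker term with row and column terms, and (3) is their identity read backwards. Identification from a pencil of covariance matrices is familiar from Rigobon (2003). We whiten by the flip-flop algorithm (Dutilleul, 1999), analyzed under separability by Franks et al. (2021). The whitened covariance is the "core" of Hoff, McCormack and Zhang (2023), which Sung and Hoff (2025) use to test separability. Our spectral start uses the rearrangement of Van Loan and Pitsianis (1993), and the computational gap resembles that of tensor PCA (Richard and Montanari, 2014). To our knowledge, the core has not been used to identify or estimate additive loadings.

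### 1.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle H,K\rangle=\operatorname{tr}(H^\top K)$. For a linear map between spaces of symmetric matrices, $\|\cdot\|_{\rm op}$ is the norm induced by $\|\cdot\|_F$. The loss $\mathcal D(\hat L,L)$ is the spectral distance between the projectors onto the two column spaces. For a projector $P$, put $P^\perp=I-P$.

To treat the modes alike, set $(L_1,k_1)=(B,r_2)$ and $(L_2,k_2)=(A,r_1)$, so that $L_j\in\mathbb R^{d_j\times k_j}$. Let $d=d_1\vee d_2$ and $r=r_1\vee r_2$. Constants $C,c,C_0$, and those implicit in $\lesssim$, depend only on the constants in Assumptions 1–2 and on a fixed margin $\delta\in(0,1)$.

### 1.2 Organization

Section 2 treats identifiability and Section 3 gives the estimator. Section 4 states the main results, and Section 5 the random matrix bounds behind them. Section 6 concludes. All proofs are in the Appendix.

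## 2 Identifiability under Unknown Modewise Covariances

Define
$$Y_t=\Omega_1^{-1/2}X_t\Omega_2^{-1/2},\qquad \Gamma_j=\Omega_j^{-1/2}L_jL_j^\top\Omega_j^{-1/2},$$
and let $P_j$ project onto the range of $\Gamma_j$. By (3),
$$\operatorname{Cov}(\operatorname{vec}Y_t)=I-\Gamma_2\otimes\Gamma_1 .$$
The nonzero eigenvalues of $\Gamma_j$ are $\mu/(1+\mu)$, where $\mu$ runs over the eigenvalues of $L_j^\top\Sigma_j^{-1}L_j$. They do not depend on the coordinates.

**Proposition 2.1.** *Suppose (3) holds and $L_j$ has rank $k_j$.*

*(i) Among models with $1\le k_j<d_j/2$ for $j=1,2$, the covariance determines both ranks and both loading spaces.*

*(ii) If $B=0$, every $r_1$-dimensional subspace is the loading space of a model with the same covariance.*

Each set of factors is thus identified only through the presence of the other.

## 3 Estimation

The procedure whitens the data, iterates, and maps the result back. The ranks are taken as known.

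**Whitening.** The first stage is the flip-flop iteration.

> **Algorithm 1 (Modewise whitening).** Start from any $\hat\Omega_2\succ0$ and repeat $i_0$ times:
> $$\hat\Omega_1\leftarrow\frac1{nd_2}\sum_tX_t\hat\Omega_2^{-1}X_t^\top,\qquad \hat\Omega_2\leftarrow\frac1{nd_1}\sum_tX_t^\top\hat\Omega_1^{-1}X_t .$$
> Return $W_t=\hat\Omega_1^{-1/2}X_t\hat\Omega_2^{-1/2}$.

**Iterative Refinement.** At a fixed point of Algorithm 1 we have $\sum_tW_tW_t^\top=nd_2I$ and $\sum_tW_t^\top W_t=nd_1I$. For a projector $Q$, it follows that
$$\sum_tW_tQ^\perp W_t^\top=nd_2I-\sum_tW_tQW_t^\top .$$
COMPAS takes the top eigenvectors of the left side, which are the bottom eigenvectors of $\sum_tW_tQW_t^\top$. On whitened data, COMPAS is therefore the projected iteration for Tucker models (Yu et al., 2022) with the spectrum reversed. We use this second form, so that Algorithm 1 need not be run to convergence. Write $\mathrm{Bottom}_k$ for orthonormal eigenvectors of the $k$ smallest eigenvalues.

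> **Algorithm 2 (Whitened COMPAS).** Start from a nonzero $d_2\times d_2$ weight $Q\succeq0$ and repeat $i_0$ times:
> $$\hat V_1\leftarrow\mathrm{Bottom}_{k_1}\Big(\sum_tW_tQW_t^\top\Big),\quad \hat V_2\leftarrow\mathrm{Bottom}_{k_2}\Big(\sum_tW_t^\top\hat V_1\hat V_1^\top W_t\Big),\quad Q\leftarrow\hat V_2\hat V_2^\top .$$
> Return $\hat L_j=\hat\Omega_j^{1/2}\hat V_j$.

**Initialization.** We consider three starting weights.

- The *marginal start* is $Q=uu^\top$, where $u$ is a top eigenvector of $\hat\Omega_2$.
- The *least-squares start* is $Q=V_2V_2^\top$, where the orthonormal frames $V_j\in\mathbb R^{d_j\times k_j}$ minimize $\sum_t\|V_1^\top W_tV_2\|_F^2$. At a fixed point of Algorithm 1, this is the least-squares MAFM fit to the $W_t$.
- The *spectral start* is $Q=\hat K^2$. Here $\hat K$ is a top right singular vector of the map $\Psi$ that sends a traceless symmetric $K$ to the traceless part of $n^{-1}\sum_tW_tKW_t^\top$.

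The first and third take polynomial time. The second serves as a statistical benchmark.

## 4 Theoretical Properties

### 4.1 Convergence Rates for the Loading Spaces

We allow temporal dependence and a small departure from shared covariances.

**Assumption 1 (Standardized shocks).** Equations (1)–(2) hold. For each $t$, the matrices $F_t^0,G_t^0,E_t^0$ are mutually uncorrelated, and the covariance matrix of their entries is within $\zeta$ of $I$ in spectral norm. Stacked over $t$, these entries equal $\mathcal M\xi$, where $\|\mathcal M\|\le\kappa$ and $\xi$ has independent centered entries of sub-Gaussian norm at most $\kappa$.

This covers sub-Gaussian linear processes with uniformly bounded transfer functions, and different rows may have different dynamics. Identity (3) holds when $\zeta=0$. By the *Gaussian case* we mean that all entries of $F_t^0,G_t^0,E_t^0$, over all $t$, are independent $N(0,1)$.

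**Assumption 2 (Dimensions and strength).** We have $d_1\asymp d_2$, $r_1\asymp r_2$, $1\le r_j\le\sqrt d$ and, for a constant $\lambda_0>0$,
$$\lambda:=\min_j\ \sigma_{\min}^2(L_j)/\|\Sigma_j\|\ \ge\lambda_0 .$$

The constant $\lambda_0$ may be less than one, so the factors may lie inside the noise spectrum. Put $\bar\lambda=1+\max_j\|L_j^\top\Sigma_j^{-1}L_j\|$. This quantity affects only the number of iterations.

**Theorem 4.1.** *Suppose Assumptions 1–2 hold with $d\ge C_0$, $n\ge C_0d$, $\zeta\le1/C_0$ and $i_0\ge C_0\log(d\bar\lambda)$. Use the least-squares start, or use the marginal start and assume*
$$\|\Omega_2\|\ge(1+\delta)\|\Sigma_2\|.\tag{4}$$
*Then, with probability at least $1-e^{-d}$,*
$$\max_j\mathcal D(\hat L_j,L_j)\lesssim\frac1{\sqrt{n\lambda}}+\frac1\lambda\sqrt{\frac d{nr}}+\zeta\Big(\frac1\lambda+\sqrt{\frac d{n\lambda}}\Big).\tag{5}$$

The first term in (5) is present even when $\Sigma_1$ and $\Sigma_2$ are known. The second is the price of not knowing them. The third vanishes under shared covariances.

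Condition (4) holds if $\lambda\ge1+\delta$, or if $\Sigma_2\propto I$ and $\delta\le\lambda_0$. It asks only that one eigenvalue of $\Omega_2$ rise above the noise. One visible factor is thus enough to recover all the others, in both modes.

**Remark 1 (Comparison with COMPAS).** When $\zeta=0$, the term $1/\lambda$ in the bound of Chen et al. (2025) is multiplied by $\sqrt{d/(nr)}$. For strong factors, $\lambda\asymp d$, their rate $d^{-1}+(nd)^{-1/2}$ becomes $(nd)^{-1/2}$. The two sets of assumptions are not nested. Theirs allow a general bounded noise covariance. Ours allow correlated factor rows, ill-conditioned noise and non-pervasive loadings.

### 4.2 Minimax Lower Bounds

Let $\mathcal P(\lambda,\zeta)$ be the class of serially independent Gaussian models of the form in Assumption 1, with strength at least $\lambda$ and $\frac12I\preceq\Sigma_j\preceq\frac32I$.

**Theorem 4.2.** *Suppose Assumption 2 holds, $d\ge C_0$, $n\ge1$ and $0\le\zeta\le1/2$.*

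*(i) For every estimator $\hat B$ there is a model in $\mathcal P(\lambda,\zeta)$ under which, with probability at least $1/2$,*
$$\mathcal D(\hat B,B)\gtrsim\frac1{\sqrt{n\lambda}}+\frac1\lambda\Big(1\wedge\sqrt{\frac d{nr}}\Big)+\frac\zeta\lambda .$$

*(ii) Let $U_{A\perp}$ be an orthonormal basis of the complement of the column space of $A$. If $\hat B$ depends only on $A$ and $(X_tU_{A\perp})_{t\le n}$, then $\mathcal D(\hat B,B)\gtrsim1/\lambda$ with probability at least $1/2$ under some model in $\mathcal P(\lambda,0)$. For some model in that class, the error of unwhitened COMPAS tends to a limit of order $1/\lambda$ as $n\to\infty$.*

Hence (5) is minimax optimal for $\zeta=0$ and all $n\ge C_0d$. For small $\zeta>0$ it is optimal once $n\gtrsim d\lambda$ as well. Part (i) with $\zeta=1/2$ also shows that no method removes the floor $1/\lambda$ under a general bounded noise covariance.

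### 4.3 A Threshold for Efficient Estimation

For $\zeta=0$ and bounded $r$ and $\lambda$, Theorems 4.1–4.2 show that uniformly consistent estimation is possible exactly when $n/d\to\infty$. Without (4), however, we have so far used an exhaustive search. Define
$$n_*=\frac{d_1d_2}{\|\Gamma_1\|_F^2\,\|\Gamma_2\|_F^2}\asymp\frac{d^2}{r^2}.$$

**Theorem 4.3.** *Consider the Gaussian case under Assumption 2, with $d\to\infty$, $r=o(\sqrt d)$ and $i_0\ge C_0\log(d\bar\lambda)$.*

*(i) If $n\ge(1+\delta)n_*$, Algorithm 2 with the spectral start satisfies (5), with $\zeta=0$, with probability tending to one.*

*(ii) If $n/n_*\to\tau\in(1,\infty)$, then in probability*
$$\frac{n\|\Psi\|_{\rm op}^2}{d_1d_2}-\frac{d_1}{d_2}-\frac{d_2}{d_1}\ \longrightarrow\ \tau+\frac1\tau .$$
*For the same $n,d_1,d_2$ and $A=B=0$, the limit is $2$.*

Just above $n_*$, the estimator is therefore already minimax optimal. Below $n_*$ we use the low-degree framework (Kunisky, Wein and Bandeira, 2019).

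**Theorem 4.4.** *Let the dimensions and ranks satisfy Assumption 2, with $d\to\infty$ and $r\le d^{1/4}$. Fix $\lambda_0<1$ and prescribe the nonzero eigenvalues of $\Gamma_1,\Gamma_2$ anywhere in $[\lambda_0,1)$. There is a prior on models in the Gaussian case, all having these eigenvalues and $\lambda\ge\lambda_0$, with the following property. Let $\mathbb P$ be the resulting law of $X_1,\dots,X_n$, and let $\mathbb Q$ make all entries independent $N(0,1)$. If $D=o(\sqrt d)$ and*
$$(1+C\sqrt D/r)^2\,n\le(1-\delta)\,n_*,$$
*then*
$$\sup_{\deg f\le D}\frac{\mathbb E_{\mathbb P}f}{(\mathbb E_{\mathbb Q}f^2)^{1/2}}=O(1).$$

If $r\to\infty$, polynomials of degree $o(r^2)$ thus cannot strongly separate $\mathbb P$ from $\mathbb Q$ when $n\le(1-\delta)n_*$. This matches Theorem 4.3. For bounded ranks the conclusion holds when $n\le cd^2/D$. Since $\lambda_0$ may be arbitrarily close to one, the result also complements the sufficient condition $\lambda\ge1+\delta$ for the marginal start.

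**Remark 2.** Theorem 4.4 is the customary evidence of computational hardness, and is not a bound for all algorithms. It bears on estimation for the following reason. Under the prior, $\operatorname{Var}(u^\top X_tv)\le1-\lambda_0^2+o(1)$ for unit vectors $u,v$ in the two loading spaces. A consistent estimator and a slowly growing hold-out sample would therefore give a consistent test.

## 5 Inequalities for Modewise Covariance Operators

All steps of the algorithms can be written through the maps
$$\hat\Phi_1(K)=\frac1n\sum_tY_tKY_t^\top,\qquad \Phi_1(K)=\operatorname{tr}(K)\,I-\langle\Gamma_2,K\rangle\Gamma_1,\qquad N_1=\hat\Phi_1-\Phi_1,$$
and their analogues $\hat\Phi_2,\Phi_2,N_2$ for $Y_t^\top$. The first lemma is uniform in $K$, so no sample splitting is needed.

**Lemma 5.1.** *Suppose Assumptions 1–2 hold and $n\ge d$. Put $\epsilon=C\sqrt{d/n}$. With probability at least $1-e^{-d}$, the following bounds and their mode-2 analogues hold for all $K\succeq0$:*

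*(a) $\pm N_1(K)\preceq(\epsilon+\zeta)\Phi_1(K)$;*

*(b) $\|N_1(I)\|\le\epsilon\sqrt d+\zeta d$;*

*(c) $\|P_1^\perp N_1(K)P_1\|\le\zeta\lambda^{-1/2}\operatorname{tr}K+\epsilon\min\{\sqrt d+\|K-I\|_*,\ \sqrt{r/\lambda}+\|K-P_2\|_*\}$.*

Part (a) implies $\|N_1(K)\|\le(\epsilon+\zeta)\|K\|_*$ for every symmetric $K$.

**Lemma 5.2.** *Consider the Gaussian case under Assumption 2, with $n\ge d\to\infty$ and $d_1/d_2\to\rho$. Put $a=\sqrt{n/(d_1d_2)}$ and $\mathcal G(K)=\langle\Gamma_2,K\rangle\Gamma_1$. Then, in probability,*
$$a^2\|N_1\|_{\rm op}^2\to\rho+\rho^{-1}+2 .$$
*This also holds when $A=B=0$. If $n/n_*\to\tau\in(1,\infty)$, then*
$$a^2\|N_1-\mathcal G\|_{\rm op}^2\to\rho+\rho^{-1}+\tau+\tau^{-1}.$$
*Both limits persist when the maps are compressed to traceless matrices.*

## 6 Conclusion

Under shared modewise covariances, whitening turns the additive factor model into a negative Tucker spike. The overlap of the two factor components identifies the loadings without any gap between factor and noise eigenvalues, and whitened COMPAS estimates them at the minimax rate. The study is theoretical. It leaves open rank selection, confidence intervals, and the range $d/r\lesssim n\lesssim d$ for growing ranks.

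## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34. arXiv:2201.05142.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Chen, E., Han, Y., Li, J. and Xu, K. (2025). Modewise additive factor model for matrix time series. arXiv:2512.25025.

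Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* 64.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Hoff, P., McCormack, A. and Zhang, A. R. (2023). Core shrinkage covariance estimation for matrix-variate data. *J. R. Stat. Soc. B* 85.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.* 40.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *NeurIPS*.

Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Stat.* 85.

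Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Sung, B. and Hoff, P. D. (2025). Testing separability of high-dimensional covariance matrices. arXiv:2506.17463.

Tang, R., Yuan, M. and Zhang, A. R. (2025). Mode-wise principal subspace pursuit and matrix spiked covariance model. *J. R. Stat. Soc. B* 87.

Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*.

Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229.

Yuan, C., Gao, Z., He, X., Huang, W. and Guo, J. (2023). Two-way dynamic factor models for high-dimensional matrix-valued time series. *J. R. Stat. Soc. B* 85.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50.

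Zhao, J., Yu, P. L. H. and Kwok, J. T. (2012). Bilinear probabilistic principal component analysis. *IEEE Trans. Neural Netw. Learn. Syst.* 23.

---

# Appendix

Put $\gamma=\lambda/(1+\lambda)$ and $\gamma_0=\lambda_0/(1+\lambda_0)$. Since $L_j^\top\Sigma_j^{-1}L_j\succeq\lambda I$,
$$\gamma P_j\preceq\Gamma_j\preceq(1-1/\bar\lambda)P_j .$$

## A Proofs for Sections 2 and 5

### A.1 Proof of Proposition 2.1

By (3), for symmetric $K$,
$$\mathbb E[X_tKX_t^\top]=\langle\Omega_2,K\rangle\Omega_1-\langle AA^\top,K\rangle BB^\top .$$
In case (i), $\Omega_2$ and $AA^\top$ are linearly independent. The covariance therefore determines the pencil spanned by $\Omega_1$ and $BB^\top$. A member with a nonzero coefficient on $\Omega_1$ has rank at least $d_1-k_1>k_1$. So the nonzero members of least rank are the multiples of $BB^\top$. The argument for $A$ is symmetric.

In case (ii) the covariance is $\Omega_2\otimes\Sigma_1$. Choose $A'$ spanning the given subspace and small enough that $\Sigma_2'=\Omega_2-A'A'^\top\succ0$. ∎

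### A.2 Proof of Lemma 5.1

We reduce (a) to a restricted isometry bound of the type in Candès and Plan (2011). With $\tilde u=\Omega_1^{-1/2}u$ and $\tilde v=\Omega_2^{-1/2}v$, we have $u^\top Y_tv=\langle Z_t,H(u,v)\rangle$, where
$$Z_t=\begin{pmatrix}E_t^0&F_t^0\\G_t^{0\top}&0\end{pmatrix},\qquad H(u,v)=\begin{pmatrix}\Sigma_1^{1/2}\tilde u\tilde v^\top\Sigma_2^{1/2}&\Sigma_1^{1/2}\tilde u\tilde v^\top A\\B^\top\tilde u\tilde v^\top\Sigma_2^{1/2}&0\end{pmatrix}.$$
Each block row of $H(u,v)$ has rank at most one. Their squared Frobenius norms are $u^\top(I-\Gamma_1)u\,\|v\|^2$ and $(u^\top\Gamma_1u)\,v^\top(I-\Gamma_2)v$. By polarization, $\langle H(u,v),H(u',v)\rangle=u^\top\Phi_1(vv^\top)u'$.

Split $N_1=N^b+N^s$, where $N^b=\mathbb E\hat\Phi_1-\Phi_1$. Every $K\succeq0$ is a sum of matrices $vv^\top$.

*Bias.* Assumption 1 gives $|u^\top N^b(vv^\top)u|\le\zeta\|H(u,v)\|_F^2$. Hence $\pm N^b(K)\preceq\zeta\Phi_1(K)$ and $\|N^b(I)\|\le\zeta d$.

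Take unit vectors $u=P_1u$, $u'=P_1^\perp u'$ and $v$. The lower block row of $H(u',v)$ vanishes, and the upper block row of $H(u,v)$ has norm at most $\lambda^{-1/2}$. The two block rows of $Z_t$ are uncorrelated. Hence $\|P_1^\perp N^b(K)P_1\|\le\zeta\lambda^{-1/2}\operatorname{tr}K$.

*Fluctuation.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $|\xi^\top S\xi-\mathbb E\xi^\top S\xi|\lesssim\sqrt x\|S\|_F+x\|S\|$ with probability at least $1-2e^{-x}$. If $\mathcal A$ and $\mathcal A'$ have $nm$ rows, then $\|\mathcal A^\top\mathcal A'\|_F\le\sqrt{nm}\|\mathcal A\|\|\mathcal A'\|$. So, with probability at least $1-2e^{-Cd}$,
$$n^{-1}\big|\langle\mathcal A\xi,\mathcal A'\xi\rangle-\mathbb E\langle\mathcal A\xi,\mathcal A'\xi\rangle\big|\lesssim\|\mathcal A\|\|\mathcal A'\|\sqrt{md/n}.\tag{6}$$

Let $q(H,H')$ be the centered version of $n^{-1}\sum_t\langle Z_t,H\rangle\langle Z_t,H'\rangle$. The form $q(xy^\top,x'y'^\top)$ is linear in each of its four vectors. Apply (6) with $m=1$ on $1/8$-nets of the four unit spheres. This gives $|q(H,H')|\lesssim\sqrt{d/n}\,\|H\|_F\|H'\|_F$ for all $H,H'$ of rank one. Splitting $H(u,v)$ into its block rows, we obtain $\pm N^s(K)\preceq\epsilon\Phi_1(K)$. This proves (a), and gives $\|N^s(K)\|\le\epsilon\|K\|_*$ for symmetric $K$.

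Next let $V$ have $m$ orthonormal columns and let $u$ be a unit vector. The vector $(V^\top Y_t^\top u)_{t\le n}$ equals $\mathcal A\xi$ with
$$\|\mathcal A\|\le\kappa\sup_{\|w\|=1}\|H(u,Vw)\|_F\le\kappa .$$
If $VV^\top=P_2$ and $u=P_1u$, this improves to $\kappa\sqrt{1-\gamma^2}\le\kappa\sqrt{2/\lambda}$. Apply (6) on $1/4$-nets of pairs $(u,u')$, first with $V=I$ and then with $VV^\top=P_2$. We get
$$\|N^s(I)\|\le\epsilon\sqrt d,\qquad\|P_1^\perp N^s(P_2)P_1\|\le\epsilon\sqrt{r/\lambda}.$$
Parts (b) and (c) follow by linearity. ∎

### A.3 Proof of Lemma 5.2

We use two published results.

*Universality* (Brailovskaya and van Handel, 2024, spectrum universality in the unbounded case). Let $S=S_0+\sum_tS_t$ be self-adjoint of size $m$, with $S_0$ deterministic and the $S_t$ independent and centered. Let $S^G$ be Gaussian with the same mean and covariance. Put
$$\sigma^2=\|\mathbb E(S-S_0)^2\|,\quad\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,(S-S_0)w\rangle|^2,\quad\bar R^2=\mathbb E\max_t\|S_t\|^2 .$$
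Take $R\ge(\bar R\sigma)^{1/2}+\sqrt2\bar R$ and $x\ge0$. Outside an event of probability $me^{-x}+\Pr(\max_t\|S_t\|>R)$, the spectra of $S$ and $S^G$ are within Hausdorff distance $C(\sigma_*x^{1/2}+R^{1/3}\sigma^{2/3}x^{2/3}+Rx)$.

*Spiked Gaussian matrices* (Benaych-Georges and Nadakuditi, 2012, rescaled). Let a $D_1\times D_2$ matrix have independent $N(0,(D_1D_2)^{-1/2})$ entries, with $D_1/D_2\to\rho^2$. Its squared norm tends to $\rho+\rho^{-1}+2$. After adding a rank-one matrix whose squared norm tends to $\tau>1$, the limit is $\rho+\rho^{-1}+\tau+\tau^{-1}$.

Let $\Sigma_Y=I-\Gamma_2\otimes\Gamma_1$. The form $\langle H,aN_1(K)\rangle$ has the same covariance as
$$(d_1d_2)^{-1/2}\big\langle\Sigma_Y^{1/2}(K\otimes H)\Sigma_Y^{1/2},\mathsf G\big\rangle,\tag{7}$$
where $\mathsf G$ is a GOE matrix with $\operatorname{Var}\langle S,\mathsf G\rangle=2\|S\|_F^2$ for symmetric $S$.

Consider the self-adjoint dilations of $aN_1$ and $a(N_1-\mathcal G)$. They have size $m\lesssim d^2$. By (7), $\sigma_*\lesssim1/d$, and so $\sigma^2\le m\sigma_*^2\lesssim1$. The summands have norm at most $(a/n)(\|Y_t\|^2+\mathbb E\|Y_t\|^2)$. Since $\Sigma_Y\preceq I$, this gives $\bar R\lesssim(a/n)(d+\log n)\lesssim d^{-1/2}$. Taking $R=Cd^{-1/4}$ and $x=3\log d$, we may replace $aN_1$ by (7) at a cost $o_P(1)$ in both norms.

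Now replace $\Sigma_Y$ by $I$ in (7). The matrix $I-\Sigma_Y^{1/2}$ is supported on the range of $P_2\otimes P_1$, so the difference vanishes if $HP_1=0$ or $KP_2=0$. It is thus a Gaussian bilinear form on two spaces of dimension at most $dr$, with variance $O(d^{-2})$ at unit arguments. By a net argument its norm is $O_P(\sqrt{r/d})=o_P(1)$.

In orthonormal bases, the remaining form has independent $N(0,2/(d_1d_2))$ entries and dimensions $D_j\sim d_j^2/2$. The map $\mathcal G$ has rank one, and $a^2\|\mathcal G\|_{\rm op}^2=n/n_*$. The two limits follow.

Compression to traceless matrices lowers $D_j$ by one. It changes $\|\mathcal G\|_{\rm op}$ by a factor $1+o(1)$, because $(\operatorname{tr}\Gamma_j)^2/d_j\le(k_j/d_j)\|\Gamma_j\|_F^2$. The same argument therefore applies. ∎

## B Proof of Theorem 4.1

Work on the event of Lemma 5.1, and put
$$\eta=r/d+n^{-1/2}+\zeta,\qquad\chi=n^{-1/2}+\zeta(\lambda^{-1/2}+\epsilon).$$
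By the choice of $C_0$, both $\epsilon$ and $\eta$ are below any required constant. Since $r\le\sqrt d$, we have $\epsilon\eta\lesssim\chi$.

**Lemma B.1 (Whitening).** *The output of Algorithm 1 satisfies $\Omega_j^{-1/2}\hat\Omega_j\Omega_j^{-1/2}=s_jT_j$, where $s_j>0$, $T_j=I-\beta_j\Gamma_j+\Delta_j$, and*
$$0\le\beta_j\lesssim r/d,\qquad\|\Delta_j\|\lesssim n^{-1/2}+\zeta,\qquad\|P_j^\perp\Delta_jP_j\|\lesssim\chi,\qquad|s_1s_2-1|\lesssim\eta .$$

*Proof.* Let $K=\Omega_2^{1/2}\hat\Omega_2^{-1}\Omega_2^{1/2}$. An update of mode 1 gives $\Omega_1^{-1/2}\hat\Omega_1\Omega_1^{-1/2}=\hat\Phi_1(K)/d_2$. This has the stated form, with
$$s_1=\frac{\operatorname{tr}K}{d_2},\qquad\beta_1=\frac{\langle\Gamma_2,K\rangle}{\operatorname{tr}K},\qquad\Delta_1=\frac{N_1(K)}{\operatorname{tr}K}.$$
Put $\epsilon'=\epsilon+\zeta$. By Lemma 5.1(a), $\|\Delta_1\|\le\epsilon'$, and $T_1$ lies between $(1\mp\epsilon')(I-\beta_1\Gamma_1)$. In particular it is invertible.

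The next update uses $K=(s_1T_1)^{-1}$. Since $\Gamma_1\preceq P_1$,
$$\frac{\beta_2}{1-\beta_2}\le\frac{\langle P_1,T_1^{-1}\rangle}{\langle P_1^\perp,T_1^{-1}\rangle}\le\frac{1+\epsilon'}{1-\epsilon'}\cdot\frac{k_1}{d_1-k_1}\Big(1+\frac{\beta_1}{1-\beta_1}\Big).$$
The same holds with the modes exchanged. Initially $\beta_1/(1-\beta_1)\le\bar\lambda$. So $\beta_j\lesssim r/d$ at every update after the first $O(1+\log\bar\lambda)$.

From then on, $\operatorname{tr}T_1^{-1}\asymp d$ and $\|T_1^{-1}-I\|_*\lesssim r+d\|\Delta_1\|$. Write $N_2(T_1^{-1})=N_2(I)+N_2(T_1^{-1}-I)$. Lemma 5.1(a,b) gives
$$\|\Delta_2\|\le C(n^{-1/2}+\zeta)+C\epsilon'\|\Delta_1\|,$$
and likewise with the modes exchanged. As $C\epsilon'\le1/2$, the bound on $\|\Delta_j\|$ holds after $O(\log d)$ further updates. Then $\|T_j-I\|\lesssim\eta$.

At every later update, Lemma 5.1(c) gives
$$\|P_j^\perp\Delta_jP_j\|\lesssim\zeta\lambda^{-1/2}+\epsilon(d^{-1/2}+\eta)\lesssim\chi .$$
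Finally, $s_1s_2=\operatorname{tr}(T_1^{-1})/d_1=1+O(\eta)$. ∎

Put $R_j=\sqrt{s_j}\,\Omega_j^{1/2}\hat\Omega_j^{-1/2}$. Then
$$R_jR_j^\top=T_j^{-1},\qquad W_t=(s_1s_2)^{-1/2}R_1^\top Y_tR_2 .$$
For a weight $Q$ on mode 2, let $K=R_2QR_2^\top$, and call $\alpha(Q)=\langle\Gamma_2,K\rangle/\operatorname{tr}K$ its *alignment*. The definition for mode 1 is analogous.

**Lemma B.2 (Refinement).** *Fix $\alpha_0\in(0,\gamma_0/2]$. If the starting weight has alignment at least $\alpha_0$, then (5) holds, with all constants depending also on $\alpha_0$.*

*Proof.* *One update.* Consider an update of mode 1 from a weight of alignment $\alpha\ge\alpha_0$. Set $x=R_1\hat V_1$, $e=\|P_1^\perp x\|$ and
$$M=\hat\Phi_1(K)/\operatorname{tr}K=I-\alpha\Gamma_1+\mathcal E,\qquad\|\mathcal E\|\le\epsilon+\zeta .$$
Then $x^\top T_1x=I$ and $Mx=T_1x\Lambda$, where the diagonal matrix $\Lambda$ holds the $k_1$ smallest generalized eigenvalues of $(M,T_1)$. The Courant–Fischer principle on the range of $P_1$ gives
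$$0\preceq\Lambda\preceq\frac{1-\alpha\gamma+\epsilon+\zeta}{1-C\eta}\,I\preceq\Big(1-\frac{\alpha_0\gamma_0}2\Big)I .$$
Multiplying the eigenvalue equation by $P_1^\perp$ yields
$$P_1^\perp x(I-\Lambda)=P_1^\perp\Delta_1x\Lambda-P_1^\perp\mathcal Ex .$$
Split $x=P_1x+P_1^\perp x$ on the right. The second part contributes at most $(\|\Delta_1\|+\|\mathcal E\|)e$, which is absorbed on the left. Hence
$$e\lesssim\|P_1^\perp\mathcal EP_1\|+\chi.\tag{8}$$
In particular $e\lesssim\epsilon+\zeta$.

*Iteration.* The next update has $K=xx^\top$. Since $\|x^\top x-I\|\lesssim\eta$, we have $\|K-P_1\|\lesssim e+\eta$, and so $\|K-P_1\|_*\lesssim r(e+\eta)$. Thus $\operatorname{tr}K\asymp r$, and the new alignment is at least $\gamma_0/2$. By (8) for mode 2 and Lemma 5.1(c), the next error satisfies
$$e'\le Ce_*+C\epsilon e,\qquad e_*:=\epsilon/\sqrt{r\lambda}+\chi .$$
This recursion holds at every later update. The second error is $O(e_*+\epsilon)$, and $C\epsilon\le1/2$. Since $\epsilon\lesssim\sqrt d\,e_*$, the errors in both modes are $O(e_*)$ after $O(\log d)$ updates.

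*Mapping back.* Drop the index $j$. The output $\hat L$ is proportional to $\Omega^{1/2}y$ with $y=Tx$. Lemma B.1 gives $\|P^\perp y\|\lesssim e_*$ and $\sigma_k(Py)\ge1/2$. Moreover,
$$\Omega^{1/2}P\Omega^{1/2}\succeq LL^\top,\qquad\Omega^{1/2}P^\perp\Omega^{1/2}\preceq\Sigma .$$
So $\Omega^{1/2}Py$ spans the column space of $L$ and has $k$-th singular value at least $\sigma_{\min}(L)/2$, while $\|\Omega^{1/2}P^\perp y\|\lesssim\|\Sigma\|^{1/2}e_*$. Therefore $\mathcal D(\hat L,L)\lesssim e_*/\sqrt\lambda$, which is (5). ∎

It remains to bound the alignment of the two starts.

*Marginal start.* Here $R_2u\propto\Omega_2^{1/2}u$, so $\alpha=1-u^\top\Sigma_2u/u^\top\Omega_2u$. By Lemma B.1, $\hat\Omega_2/s_2$ lies between $(1\mp C\eta)\Omega_2$. Hence $u^\top\Omega_2u\ge(1-2C\eta)\|\Omega_2\|$, and (4) gives $\alpha\ge\delta/4$.

*Least-squares start.* For any frames $V_j$, let $K_j=R_jV_jV_j^\top R_j^\top$, with alignments $\alpha_j$. Then $\operatorname{tr}K_j=k_j(1+O(\eta))$. By Lemma 5.1(a), the objective is a fixed multiple of
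$$\langle K_1,\hat\Phi_1(K_2)\rangle=k_1k_2\{1-\alpha_1\alpha_2+O(\epsilon+\eta)\}.$$
Frames spanning the ranges of $R_j^{-1}P_j$ have $\alpha_1\alpha_2\ge\gamma^2$. The minimizer therefore has $\alpha_2\ge\alpha_1\alpha_2\ge\gamma_0^2/2$. ∎

## C Proof of Theorem 4.2

Let $\ell=2\lambda$ and $\Sigma_2=I$, and let $AA^\top$ be $\ell$ times a coordinate projector. In the Gaussian case the columns of $X_t$ are then independent. The $d_2-r_1$ columns of $X_tU_{A\perp}$ have covariance $\Omega_1$. The other $r_1$ columns have covariance $\Omega_1+\ell\Sigma_1$.

Let $\Pi_0$ project onto the first $r_2$ coordinate vectors. For $\theta\le1/2$, obtain $\Pi_w$ by replacing the first of them, $\mathbf e_1$, with $\cos\theta\,\mathbf e_1+\sin\theta\,w$. Here $w$ ranges over a $1/2$-separated set of at least $e^{cd}$ unit vectors in the kernel of $\Pi_0$.

The $\Pi_w$ are $c\theta$-separated, and $\Xi=\Pi_w-\Pi_0$ satisfies $\|\Xi\|\le\theta$ and $\|\Xi\|_F^2\le2\theta^2$. Set $BB^\top=\ell\Pi_w$. By Fano's inequality, the error is at least $c\theta$ with probability $1/2$ for some $w$, provided all Kullback–Leibler divergences from one fixed law are at most a small multiple of $d$. We use three families.

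1. Take $\Sigma_1=I$. The divergence between $N(0,I+h\Pi_w)$ and $N(0,I+h\Pi_0)$ is $h^2\|\Xi\|_F^2/\{4(1+h)\}$. Up to scale, each column has this form with $h\le\ell$. The total is at most $nd\ell\theta^2$, which allows $\theta=c/\sqrt{n\lambda}$.

2. Take $\Sigma_1=I-\ell\Xi$ with $\ell\theta\le1/2$. Then $\Omega_1=I+\ell\Pi_0$ does not depend on $w$. The other $r_1$ columns have covariance $S-\ell^2\Xi$, where $S=(1+\ell)I+\ell\Pi_0\succeq\ell I$. Each contributes a divergence at most $\|\ell^2S^{-1/2}\Xi S^{-1/2}\|_F^2\le2\ell^2\theta^2$. This allows $\theta=c\lambda^{-1}(1\wedge\sqrt{d/(nr)})$.

3. Take $\Sigma_1=I$, keep the factors standard Gaussian, and give $E_t^0$ independent columns with covariance $I-\ell\Xi$, where $\theta=c\zeta/\lambda$. The covariance of $\operatorname{vec}X_t$ is $AA^\top\otimes I+I\otimes(I+\ell\Pi_0)$ for every $w$, so all divergences vanish.

The largest of the three values of $\theta$ gives (i).

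For (ii), use family 2 with $\theta=c/\lambda$. The law of the projected data does not depend on $w$, which proves the first claim. In this family $\mathbb E[X_t^\top KX_t]=bI+b'AA^\top$ with $b'>0$, for every nonzero $K\succeq0$. As $n\to\infty$, the initial principal component estimate of $A$ and all its COMPAS updates are therefore consistent. Each update of $B$ then converges to the top eigenspace of $\Omega_1$. That is the range of $\Pi_0$, at distance $\sin\theta$ from the truth. ∎

## D Proof of Theorem 4.3

Here $\zeta=0$ and $n/d\to\infty$, so Appendix B applies with $\epsilon,\eta\to0$. Write $R_j=T_j^{-1/2}O_j$ with $O_j$ orthogonal. Replacing $W_t$ by $O_1W_tO_2^\top$ changes neither $\|\Psi\|_{\rm op}$ nor the alignment of the spectral start. So assume $R_j=T_j^{-1/2}$.

Let $H,K$ be traceless and symmetric with unit Frobenius norm. Put $H'=R_1HR_1$ and $K'=R_2KR_2$. Then
$$s_1s_2\langle H,\Psi(K)\rangle=\operatorname{tr}H'\operatorname{tr}K'+\langle H',(N_1-\mathcal G)(K')\rangle .$$
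Lemma B.1 gives $\|H'-H\|_F\lesssim\eta$ and
$$|\operatorname{tr}H'|\le\|T_1^{-1}-I\|_F\lesssim r^{3/2}/d+\sqrt{d/n}=o(1),$$
and likewise for $K'$. Also $\|\mathcal G\|_{\rm op}\asymp r$. By Lemma 5.2, $\|N_1\|_{\rm op}=O_P(1/a)$, and $1/a\le\|\mathcal G\|_{\rm op}$ because $n\ge n_*$. Hence, uniformly in $H$ and $K$,
$$\langle H,\Psi(K)\rangle=\langle H,(N_1-\mathcal G)(K)\rangle+o_P(\|\mathcal G\|_{\rm op}).\tag{9}$$
Lemma 5.2, along subsequences on which $d_1/d_2$ converges, gives the first limit in (ii).

When $A=B=0$, the proofs of Lemma 5.1(a,b) and Lemma B.1 apply with $\beta_j=0$. They give $\|T_j-I\|+|s_1s_2-1|\lesssim n^{-1/2}$. The remainder in (9) is then $O(n^{-1/2}\|N_1\|_{\rm op}+d/n)=o_P(1/a)$, and the second limit follows.

For (i), pass to a subsequence on which $d_1/d_2\to\rho$ and $n/n_*\to\tau\in[1+\delta,\infty]$. Evaluating (9) at the top singular pair gives
$$\frac{|\langle\Gamma_2,\hat K\rangle|}{\|\Gamma_2\|_F}\ge\frac{\|\Psi\|_{\rm op}-\|N_1\|_{\rm op}}{\|\mathcal G\|_{\rm op}}-o_P(1).$$
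For finite $\tau$, the right side tends to
$$\tau^{-1/2}\Big\{\sqrt{\rho+\rho^{-1}+\tau+\tau^{-1}}-\sqrt{\rho+\rho^{-1}+2}\Big\}.$$
For $\tau=\infty$ it tends to $1$, since then $\|N_1\|_{\rm op}=o_P(\|\mathcal G\|_{\rm op})$. All these limits exceed one constant $c>0$. By the Cauchy–Schwarz inequality and $\|\Gamma_2\|_F^2\ge\gamma_0\operatorname{tr}\Gamma_2$,
$$\alpha(\hat K^2)=\langle\Gamma_2,\hat K^2\rangle+O(\eta)\ge\frac{\langle\Gamma_2,\hat K\rangle^2}{\operatorname{tr}\Gamma_2}-O(\eta)\ge c^2\gamma_0-o_P(1).$$
Lemma B.2 completes the proof. ∎

## E Proof of Theorem 4.4

The argument follows the low-degree method used for negatively spiked Wishart models by Bandeira, Kunisky and Wein (2020).

**Step 1: the prior.** Fix matrices $\Gamma_j$ with the prescribed eigenvalues. For $\beta_j\in[0,1/2]$, put $T_j=I-\beta_j\Gamma_j$ and $\Theta_j=T_j^{-1}\Gamma_j$. Brouwer's theorem gives a solution of
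$$\beta_1=\operatorname{tr}\Theta_2/\operatorname{tr}T_2^{-1},\qquad\beta_2=\operatorname{tr}\Theta_1/\operatorname{tr}T_1^{-1},$$
and it has $\beta_j\lesssim r/d$. Thus $\|\Theta_j\|\le2$ and $\|\Theta_j\|_F=(1+o(1))\|\Gamma_j\|_F$.

Put $\pi_j=\operatorname{tr}\Theta_j/d_j$, $H_j=\Theta_j-\pi_jI$ and $h_j=1+\beta_j\pi_j$. Then $T_j^{-1}=h_jI+\beta_jH_j$, $\beta_1h_2=\pi_2$ and $\beta_2h_1=\pi_1$. Expanding gives
$$T_2^{-1}\otimes T_1^{-1}-\Theta_2\otimes\Theta_1=(1-\beta_1\beta_2)(h_1h_2I-H_2\otimes H_1).$$
The left side is the covariance (3) for $L_jL_j^\top=\Theta_j$ and $\Sigma_j=T_j^{-1}(I-\Gamma_j)$. This model has the prescribed $\Gamma_j$. It has $\lambda\ge\lambda_0$, because $\|\Sigma_j\|=1$ and $\Theta_j\succeq\Gamma_j$.

Rescale the model, and rotate the two modes by independent Haar matrices. The covariance becomes $I-\Delta$, where $\Delta=bH_2\otimes H_1$ and $b=1/(h_1h_2)\le1$.

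**Step 2: the low-degree norm.** The squared supremum in the theorem is the sum of the squared $\mathbb P$-means of the orthonormal Hermite polynomials of degree at most $D$.

Under $N(0,I-\Delta)^{\otimes n}$, such a mean vanishes in odd degree. In degree $2m$ it is a homogeneous polynomial of degree $m$ in $\Delta$. For small $\Delta,\Delta'$, the inner product in $L^2(\mathbb Q)$ of the two likelihood ratios is $\det(I-\Delta\Delta')^{-n/2}$. Comparing homogeneous terms, the squared supremum is at most
$$\mathbb E\sum_{m\le D}[z^m]\det(I-z\Delta\Delta')^{-n/2}=\mathbb E\sum_{m\le D}[z^m]\exp\Big(\sum_{l\ge1}z^lg_l\Big).$$
Here $\Delta'$ is an independent copy of $\Delta$, and
$$g_l=\frac{n\,b^{2l}}{2l}\,t_{1l}t_{2l},\qquad t_{jl}=\operatorname{tr}\{(H_jH_j')^l\}.$$
The variables for $j=1$ are independent of those for $j=2$.

Let $p=1+\delta/2$ and $1/p+1/q=1$. Expand the exponential into monomials $\prod_lg_l^{m_l}/m_l!$ with $\sum_llm_l\le D$. Since $1/p+\sum_{l\ge2}lm_l/(qD)\le1$, Hölder's inequality bounds the expectation by
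$$\Big(1+\sum_{m=1}^D\frac{\|g_1\|_{L^{pm}}^m}{m!}\Big)\exp\Big(\sum_{l=2}^D\|g_l\|_{L^{qD/l}}\Big).\tag{10}$$

**Step 3: the terms with $l\ge2$.** Fix $j$. Write $\Theta_j=U\vartheta U^\top$ and $\Theta_j'=U'\vartheta U'^\top$, with $\vartheta$ diagonal of size $k_j$. Put $U_0=U^\top U'$ and $\omega=\|U_0\|$. The matrix $U_0$ is distributed as a corner of a Haar matrix, so a net argument gives $\|\omega^2\|_{L^s}\lesssim(r+s)/d$ for $s\ge1$.

Expand $t_{jl}$ into $4^l$ cyclic words by choosing $\Theta$ or $-\pi_jI$ in each of the $2l$ positions. A word with $i<2l$ scalar letters keeps at least $(2l-2i)_+$ adjacent pairs of $\Theta_j$ and $\Theta_j'$. Each such pair contributes a factor $U_0$ or $U_0^\top$. The trace of the word is therefore at most $k_j4^l\pi_j^i\omega^{(2l-2i)_+}$ in absolute value. The word with $i=2l$ contributes $d_j\pi_j^{2l}\le2k_j\pi_j^l$.

Hence $|t_{jl}|\le r\{C(\omega^2+r/d)\}^l$, and
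$$\|t_{jl}\|_{L^{qD/l}}\le r\{C(r+D)/d\}^l .$$
Since $n\le n_*\lesssim d^2/r^2$, the exponent in (10) is $O\{(r+D)^4/d^2\}=o(1)$.

**Step 4: the term with $l=1$.** Let $Z$ be a $d_j\times k_j$ standard Gaussian matrix, with top $k_j\times k_j$ block $Z_0$. We may take
$$Z_0=\sqrt{d_j}\,U_0(I+J),\qquad J=(Z^\top Z/d_j)^{1/2}-I .$$
By the standard bounds on Gaussian singular values, the $L^s$ norm of $\|J\|$ is $O(\sqrt{(r+s)/d})$. Now
$$d_jt_{j1}=d_j\operatorname{tr}(\vartheta U_0\vartheta U_0^\top)-(\operatorname{tr}\vartheta)^2=S+O\{dr\omega^2(\|J\|+\|J\|^2)\},$$
where $S=\sum_{i,i'\le k_j}\vartheta_i\vartheta_{i'}(Z_{ii'}^2-1)$. Uniformly over $1\le s\le2D$, the remainder has $L^s$ norm
$$O\{r(r+s)^{3/2}d^{-1/2}\}=o(r\sqrt s),$$
because $r\le d^{1/4}$ and $D=o(\sqrt d)$.

Put $v=2\|\Theta_j\|_F^4\asymp r^2$. The weights in $S$ are at most $4$, so $\log\mathbb Ee^{\pm uS}\le u^2v/\{2(1-8u)\}$ for $0<u<1/8$. Use $|x|^s\le\{s/(eu)\}^se^{u|x|}$ with $1/u=\sqrt{v/s}+8$. This gives
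$$\|S\|_{L^s}\le2^{1/s}e^{-1/2}(\sqrt{vs}+8s).$$
Multiplying the bounds for the two independent modes,
$$\|g_1\|_{L^s}\le4^{1/s}\,\frac se\,\frac n{n_*}\,\{1+C\sqrt s/r+o(1)\}^2 .$$

Take $s=pm$ and use $m!\ge(m/e)^m$. With the constant in the theorem large enough, the $m$-th term of the first factor in (10) is at most
$$4\{p(1-\delta)+o(1)\}^m\le4(1-\delta/3)^m .$$
Hence (10) is bounded. ∎
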